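# CAUSAL CONTEXTUAL BANDITS WITH HIDDEN VARIABLES: TARGETING MOVES THE TRACTABILITY FRONTIER FROM TREEDEPTH TO TREEWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when targeted interventions make it possible to learn a contextual policy efficiently. The agent knows a causal graph whose conditional probability tables have bounded size. Any number of its variables may be hidden, and no positivity, rank or separation condition is imposed. We classify all minor-closed families of graphs. Without targeting, a near-optimal policy can be learned in polynomial time exactly when the family has bounded treedepth. With targeting, it can be learned exactly when the family has bounded treewidth. Coarse targeting, which leaves polynomially many attributes unspecified, does not move the first frontier. The algorithms are unconditional, and the lower bounds assume only that learning parity with noise is hard. As a by-product, latent-variable models of bounded treedepth can be learned in total variation from independent samples in polynomial time.

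## 1 INTRODUCTION

A contextual bandit agent normally has to experiment on whichever users arrive. Subramanian & Ravindran (2022) proposed a setting in which it has two more resources: a causal graph, and *targeted interventions*, which apply an action to a user with a context of the agent's choosing. Their experiments indicate that this combination helps. Their regret bound, however, counts only the rounds in which the agent does not target. It therefore leaves open what targeting makes possible, and on which graphs.

If every variable is recorded during training, ordinary interactions already suffice to estimate the causal model in polynomial time (Dasgupta, 1997). We drop this assumption, together with the original restriction on confounding. Targeting then changes which problems can be solved efficiently, and the change has an exact description in terms of the graph.

**A motivating example.** A sales agent chooses a campaign from a long record of a lead's activity. The record and the outcome have common causes that nobody logs. These causes might form a shallow hierarchy, such as the budget of a company and the priorities of its departments. In that case, we show that the leads who happen to arrive are enough. They might instead form a long chain, such as a buyer's interest changing from one call to the next. Then efficient learning requires, in the worst case, that the agent seek out leads with specified records.

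**Our framework.** We fix a family of graphs and ask whether one polynomial-time agent achieves small simple regret on every causal model over that family. For minor-closed families, the answer is as follows.

| Family | Example | No targeting, or coarse targeting | Targeting |
|---|---|---|---|
| Bounded treedepth | forests of bounded height | polynomial | polynomial |
| Bounded treewidth, unbounded treedepth | all forests; series-parallel graphs | hard | polynomial |
| Unbounded treewidth | planar graphs | hard | hard |

### 1.1 CONTRIBUTIONS

- We give a polynomial-time algorithm for bounded treewidth that uses targeted interventions exactly as originally defined. It sees only main contexts and rewards (Theorem 3.2).
- We give a polynomial-time algorithm for bounded treedepth that uses no targeting (Theorem 3.3). It also yields density estimation for these models (Corollary 3.4).
- We show that neither graph condition can be weakened, which gives the classification above (Theorem 4.3). A version holds for all families closed under subgraphs (Corollary 4.4).

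### 1.2 RELATED WORK

Causal bandits were introduced by Lattimore et al. (2016). Contextual variants include those of Sen et al. (2017) and Madhavan et al. (2024). The *statistical* value of choosing contexts has been studied for unrelated contexts by Shahverdikondori et al. (2026), who find a regret gain of up to the fourth root of the number of contexts, and for linear rewards by Brunskill et al. (2026). Our question is computational, and the number of contexts is exponential.

Learning latent-variable models from independent samples usually requires nondegeneracy conditions (Mossel & Roch, 2006; Anandkumar et al., 2012). Exceptions include two-state trees (Cryan et al., 2001) and mixtures of a constant number of product distributions (Feldman et al., 2008; Chen & Moitra, 2019). Such a mixture has one hidden variable, whereas Theorem 3.3 allows arbitrarily many. Our Lemma B.1 is a version of Chen and Moitra's robust identifiability lemma that does not depend on alphabet size, and it follows their idea of removing one component at a time. Merging states with similar conditional laws is a classical method for automata (Carrasco & Oncina, 1994).

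Query learning of automata goes back to Angluin (1987). The closest precursor of Theorem 3.2 is the prefix-cover method of Gopalan et al. (2012), which replaces prefixes by representatives under a product distribution. We use that idea on a tree, for a posterior mean, under an unknown correlated population. Kakade et al. (2023), Liu & Moitra (2025) and Golowich et al. (2025) learn sequence models from queries to their conditional distributions. Targeted interventions do not supply such queries, since they return a reward and no sampled context. Our agent never learns the distribution of contexts.

The lower bounds adapt known constructions: noisy parity on a chain (Kearns et al., 1994; Mossel & Roch, 2006), the subspace reduction of Pietrzak (2012), and pseudorandom functions (Goldreich et al., 1986). That queries help with noisy parity is classical. The new content is the pair of algorithms showing that these are the only obstructions. The form of the classification follows those for constraint satisfaction (Grohe, 2007) and inference (Chandrasekaran et al., 2008).

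## 2 FORMALISM

The environment is a directed acyclic graph $\mathcal G$ on $N$ finite-valued variables, with a distribution $\mathbb P$ that factorizes over it. The variables are an action $X$, a binary reward $Y$, the main contexts $C=(C_1,\dots,C_n)$, and any number of hidden variables. Auxiliary variables observed during training can be treated as hidden. The agent knows $\mathcal G$ and the alphabets, but not the conditional probability distributions (CPDs).

Table 1: Summary of key notation

| Symbol | Meaning |
|---|---|
| $N_X$ | number of actions |
| $C_A$, $C_{\bar A}$ | main contexts with indices inside and outside $A\subseteq[n]$ |
| $\mu_x(\mathbf c)$ | $\mathbb E[Y\mid do(x),C=\mathbf c]$ |
| $F_V$ | the variable $V$ and its parents other than $X$ |
| $\Gamma$ | undirected skeleton of $\mathcal G-X$ |
| $\Delta_W$ | marginal of a signed measure $\Delta$ on the variables $W$ |
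| $\Vert\cdot\Vert$ | $\ell_1$ norm |

We consider three kinds of training round. The first two are those of Subramanian & Ravindran (2022).

- *(Standard interaction)* The agent sees $\mathbf c\sim\mathbb P$, chooses $x$, and receives a reward with mean $\mu_x(\mathbf c)$.
- *(Targeted intervention)* The agent chooses both $x$ and $\mathbf c$, and receives a reward with mean $\mu_x(\mathbf c)$.
- *(Coarse intervention)* For a fixed $\beta\in(0,1)$, the agent chooses $x$ and the values of some main contexts, leaving at least $n^\beta$ unspecified. It sees the remaining main contexts and the reward, drawn from their conditional law.

Targeting a subpopulation of probability zero returns reward $0$. Accordingly, we set $\mu_x(\mathbf c)=0$ when $\mathbb P(\mathbf c)=0$.

After training, the agent outputs a policy $\hat\phi$, with

$$\mathrm{Regret}=\mathbb E_C\Big[\max_x\mu_x(C)-\mu_{\hat\phi(C)}(C)\Big].$$

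A class of models is *efficiently learnable* if one algorithm achieves $\mathrm{Regret}\le\epsilon$ with probability at least $1-\delta$ on all its members. Training and policy evaluation must take time polynomial in $N$, $N_X$, $1/\epsilon$ and $\log(1/\delta)$. Throughout, $\epsilon,\delta\in(0,1/2]$.

### 2.1 ASSUMPTIONS

The only child of $X$ is $Y$, and $Y$ has no children. For each $V\ne X$, the set $F_V$ takes at most $d$ joint values, where $d$ is a constant. Thus every CPD has at most $d$ entries per action. The entries are arbitrary.

We use the usual notion of treewidth. *Treedepth* is defined recursively. It is $0$ for the empty graph, and it is the maximum over components for a disconnected graph. For a connected graph, it is one plus the least treedepth obtainable by deleting a vertex. Treewidth is at most treedepth minus one, and treedepth is at most the number of vertices on a longest path (Nešetřil & Ossona de Mendez, 2012).

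The *core* of a model is $\Gamma$ with its main contexts of degree one removed. For example, a hidden Markov model whose last state determines the reward has a path as its core. The treewidth and treedepth of $\Gamma$ exceed those of the core by at most one. For a family $\mathcal H$ of undirected graphs, $\mathfrak M(\mathcal H,d)$ denotes the models whose core belongs to $\mathcal H$.

The lower bounds, and nothing else, use the following standard assumption.

**(LPN)** Let $s\in\mathbb F_2^\ell$ be uniform. No probabilistic polynomial-time algorithm recovers $s$ with non-negligible probability from independent samples $(a,\langle s,a\rangle+\xi)$, where $a$ is uniform and $\xi\sim\mathrm{Bernoulli}(1/4)$.

## 3 SOLUTION APPROACH

### 3.1 ALGORITHM (MERGE_CCB)

The algorithm uses the causal graph only to construct a tree.

**Lemma 3.1.** *Suppose that $\Gamma$ has treewidth at most a constant $w$, and put $r=d^{w+1}$. One can compute in polynomial time a rooted binary tree with leaves $1,\dots,n$ and the following property. For each node, with leaf set $A$, there is a tuple $Z$ of variables taking at most $r$ values such that, under every $do(x)$,*

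$$C_A\ \perp\ (C_{\bar A},Y)\ \mid\ Z. \tag{1}$$

For each action, Merge_CCB compresses the context from the leaves to the root. Every node $v$ receives a small set $R_v$ of *states* and a function $\sigma_v$ from the contexts below $v$ to $R_v$. The algorithm has a targeted mode and a standard mode, which differ in how they compare states. Its parameters are

$$\gamma=\frac{\epsilon}{6nN_X},\qquad L=e(r+1)\Big(\frac{2e}{\eta}\Big)^{r},\qquad m=\Big\lceil \frac{c_0}{\eta^{2}}\ln\frac{nLN_X}{\delta}\Big\rceil,\qquad M=\Big\lceil\frac{2mL^2}{\gamma}\Big\rceil .$$

Here $c_0$ is a sufficiently large constant, and $\eta\le\gamma$ is specified below.

---

**Algorithm 1a:** Training phase of Merge_CCB, run once for each action $x$

1. At leaf $i$, let $R_i$ be the alphabet of $C_i$ and set $\sigma_i=C_i$.
2. Visit the internal nodes, children first. At a node $v$ with children $u,u'$, call the elements of $R_u\times R_{u'}$ *candidates*.
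   - Use fresh rounds to compute distance estimates $\hat D$.
   - Scan the candidates. If $\hat D(a,a')\le2\eta$ for some previously kept $a'$, set $\pi_v(a)=a'$. Otherwise keep $a$ and set $\pi_v(a)=a$.
   - Let $R_v$ be the range of $\pi_v$, and set $\sigma_v=\pi_v(\sigma_u,\sigma_{u'})$. Declare failure if $|R_v|>L$.
3. Play $x$ in $M$ fresh standard interactions. Record the average reward for each root state, using $0$ for unseen states.

**Algorithm 1b:** Evaluation phase of Merge_CCB

For each $x$, compute the root state of $\mathbf c$ and let $\hat\mu_x(\mathbf c)$ be its recorded average. Return $\hat\phi(\mathbf c)\in\arg\max_x\hat\mu_x(\mathbf c)$.

---

**Definition of the distances.** Fix $x$, write $\mu=\mu_x$, and work under $do(x)$. For a fresh context $C$, let $S_t$ be the tuple of states at the highest processed nodes after $t$ internal nodes have been visited. Thus $S_0=C$, and $S_{n-1}$ is the root state. If the $t$-th node is $v$, with leaf set $A$, then

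$$S_{t-1}=(\mathsf a,\mathsf b),\qquad S_t=(\pi_v(\mathsf a),\mathsf b),$$

where the candidate $\mathsf a$ is a function of $C_A$ and $\mathsf b$ is a function of $C_{\bar A}$.

*Targeted mode.* Set $\eta=3\gamma^2/r$. Each state is itself an assignment to the contexts below its node, so $S_t$ is a complete context that can be targeted. Define

$$D(a,a')=\mathbb E\,\big|\mu(a,\mathsf b)-\mu(a',\mathsf b)\big| .$$

To estimate $D$, obtain $m$ samples $b_j$ of $\mathsf b$ from standard interactions. Then estimate each $\mu(a,b_j)$ from $m$ targeted interventions.

*Standard mode.* Suppose that $\Gamma$ has treedepth at most $k$, and take $w=k-1$. Let $q,\kappa$ be the constants of Lemma B.2 for $p=r$, and set $\eta=\frac12(\gamma/4n)^\kappa$. Let $Q_a$ be the law of $(C_{\bar A},Y)$ given $\mathsf a=a$, and define

$$D(a,a')=\max_{W\subseteq C_{\bar A}\cup\{Y\},\ |W|\le q}\big\|(Q_a-Q_{a'})_W\big\| .$$

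Estimate $D$ using empirical marginals from $M$ standard interactions with action $x$. Candidates seen fewer than $m$ times are called *rare*. They are not scanned, and $\pi_v$ sends them to one extra state.

**Intuition behind the distances.** Two states may be merged if they lead to the same prediction when combined with the rest of the context. Targeting tests this directly. Without targeting, the agent can compare only small marginals. On a long chain these may reveal nothing, but at bounded treedepth they control the entire conditional law.

### 3.2 REGRET BOUNDS

The running times below exclude the construction of the tree.

**Theorem 3.2.** *Suppose that $\Gamma$ has treewidth at most $w$, and put $r=d^{w+1}$. In targeted mode, Merge_CCB uses $(nrN_X/\epsilon)^{O(r)}\,\mathrm{polylog}(1/\delta)$ rounds and time. With probability at least $1-\delta$,*

$$\mathbb E_C|\hat\mu_x(C)-\mu_x(C)|\le\epsilon/N_X\ \text{ for all }x,\qquad\text{and}\qquad \mathrm{Regret}\le\epsilon. \tag{2}$$

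**Theorem 3.3.** *Suppose that $\Gamma$ has treedepth at most $k$. In standard mode, Merge_CCB achieves (2) with probability at least $1-\delta$, using $(nN_X/\epsilon)^{O_{k,d}(1)}\,\mathrm{polylog}(1/\delta)$ rounds and time. All rounds are standard interactions.*

*Proof sketch.* Full proofs are in Appendices A and B. By (1), the candidates at a node are described by $r$ parameters, so only polynomially many can be pairwise far apart. Each merge changes the prediction by at most $3\gamma$ on average, and these errors add along the tree. In targeted mode, the error bound follows by comparing the joint law of $(\mathsf a,\mathsf b)$ with the product of its marginals. In standard mode, it follows from Lemma B.2. $\square$

**Corollary 3.4.** *Fix $k$ and $d$. Consider a Bayesian network with a known graph of treedepth at most $k$ and CPDs with at most $d$ entries. The joint law of any set of observed variables can be learned to total variation error $\epsilon$ from independent samples in polynomial time. The estimate can be evaluated and sampled efficiently.*

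**Discussion.** Neither bound depends on a smallest probability or a singular value. The number of hidden variables affects only the time needed to build the tree. The exponents are large: our proof of Theorem 3.3 gives a tower whose height grows with $k$. The theorems locate the boundary of polynomial time, and we do not claim that the algorithms are practical as stated.

## 4 LOWER BOUNDS AND CLASSIFICATION

Both lower bounds use two actions, $d=8$, and independent uniform binary contexts. They hold already for $\epsilon=\delta=1/16$, and they are proved in Appendix C.

**Theorem 4.1.** *Under (LPN), models whose core is a path are not efficiently learnable from standard interactions and coarse interventions.*

**Theorem 4.2.** *Under (LPN), models whose core is planar are not efficiently learnable, even using all three kinds of round.*

We can now state the main result.

**Theorem 4.3.** *Assume (LPN). Let $\mathcal H$ be a minor-closed family of graphs, and fix $d\ge8$.*

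1. *$\mathfrak M(\mathcal H,d)$ is efficiently learnable from standard interactions if and only if $\mathcal H$ has bounded treedepth.*
2. *$\mathfrak M(\mathcal H,d)$ is efficiently learnable from standard interactions and targeted interventions if and only if $\mathcal H$ has bounded treewidth.*

*Allowing coarse interventions changes neither statement.*

*Proof.* Sufficiency follows from Theorems 3.3 and 3.2. If $\mathcal H$ has unbounded treedepth, its members contain arbitrarily long paths. Hence $\mathcal H$ contains all paths, and Theorem 4.1 applies. Graphs excluding a fixed planar minor have bounded treewidth (Robertson & Seymour, 1986). So if $\mathcal H$ has unbounded treewidth, it contains all planar graphs, and Theorem 4.2 applies. $\square$

Closure under minors can be weakened if processing the graph is free.

**Corollary 4.4.** *Fix $\delta=1/16$. Allow the agent to be a different randomized circuit for each graph, choice of alphabets and $\epsilon$, with size polynomial in $n$, $N_X$ and $1/\epsilon$. If (LPN) holds against polynomial-size circuits, then Theorem 4.3 holds in this sense for every family $\mathcal H$ closed under subgraphs.*

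## 5 CONCLUSION AND FUTURE DIRECTIONS

When variables may be hidden, targeted interventions extend efficient policy learning from bounded treedepth to bounded treewidth, and under (LPN) no further. This gain requires the ability to specify almost the whole context.

Three questions remain. Can the exponent in Theorem 3.2 be made independent of the width? Can the same guarantee be obtained from reward feedback when the graph is unknown? Finally, our families allow any placement of hidden variables. A finer classification could fix which variables are hidden, auxiliary and targetable.

## A APPENDIX: PROOF OF THEOREM 3.2

Sections A.1 and A.2 apply to both modes.

### A.1 CONSTRUCTING THE TREE (LEMMA 3.1)

Compute a tree decomposition of $\Gamma$ with bags $B_t$ of size at most $w+1$ (Bodlaender, 1996). Replace each bag by $Z_t=\bigcup_{V\in B_t}F_V$, which takes at most $r$ values.

Each variable $U$ still occupies a connected set of nodes. Indeed, that set is the union of its original subtree and the original subtrees of its children in $\mathcal G-X$, each of which meets the subtree of $U$. Also, every $F_V$ now lies in a bag.

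Root the tree at a bag containing $Y$. For each $i$, attach a leaf labelled $i$ to a bag containing $C_i$, and give the leaf a copy of that bag. Duplicate bags until every node has at most two children.

Fix a node $t$. A variable that occurs both inside and outside its subtree belongs to $Z_t$. Under $do(x)$, the joint law is a product of factors on the sets $F_V$, each of which lies in a bag. Conditioning on $Z_t$ therefore makes the inside and outside variables independent. The variables $C_A$ occur inside, the variables $C_{\bar A}$ occur outside, and $Y$ occurs outside or in $Z_t$. This proves (1).

Finally, delete subtrees with no labelled leaf and suppress nodes with one child. $\square$

### A.2 SAMPLING ERRORS AND THE FINAL BOUND

Condition on the training data collected before a node, and suppose that its children have at most $L$ states each. There are then at most $L^2$ candidates. We claim that, except with probability $\delta/(nN_X)$:

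- $|\hat D-D|\le\eta$ for all pairs of scanned candidates;
- in standard mode, the rare candidates have total probability at most $\gamma$.

In targeted mode, it suffices that each estimate of $\mu(a,b_j)$ has error at most $\eta/4$, and that each average $\frac1m\sum_j|\mu(a,b_j)-\mu(a',b_j)|$ is within $\eta/2$ of $D(a,a')$. By Hoeffding's inequality, this fails with probability at most

$$2L^2m\,e^{-m\eta^2/8}+2L^4e^{-m\eta^2/2}.$$

In standard mode, a candidate of probability at least $\gamma/L^2$ has expected count at least $2m$. It is therefore rare with probability at most $e^{-m/4}$. Given the sequence of observed candidates, the observations of $(C_{\bar A},Y)$ accompanying $a$ are independent with law $Q_a$. There are at most $(n+2)^q$ sets $W$, and each defines at most $2^{d^q}$ events. Hence all empirical marginals of scanned candidates have $\ell_1$ error at most $\eta/2$, except with probability

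$$L^2(n+2)^q\,2^{d^q}e^{-m\eta^2/8}.$$

A large enough $c_0$ proves the claim in both modes. On this event, the scan guarantees

$$D(a,a')>\eta\ \text{ for distinct kept }a,a',\qquad D(a,\pi_v(a))\le3\eta\ \text{ for scanned }a. \tag{3}$$

Define $G_t=\mu(S_t)$ in targeted mode and $G_t=\mathbb E[Y\mid S_t]$ in standard mode. Expectations here are over a fresh individual, with the training data fixed. We will deduce from (3) that

$$|R_v|\le L\qquad\text{and}\qquad\mathbb E|G_t-G_{t-1}|\le3\gamma. \tag{4}$$

We first check that (4) implies the theorems. Its first part lets the argument continue from node to node. Since $G_0=\mu(C)$, its second part gives $\mathbb E|\mu(C)-G_{n-1}|\le3(n-1)\gamma$.

Let $\bar\mu=\mathbb E[Y\mid S_{n-1}]=\mathbb E[\mu(C)\mid S_{n-1}]$. As $G_{n-1}$ is a function of $S_{n-1}$, Jensen's inequality gives $\mathbb E|\bar\mu-G_{n-1}|\le3(n-1)\gamma$. Therefore $\mathbb E|\mu(C)-\bar\mu|\le6(n-1)\gamma$.

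In Step 3, except with probability $\delta/(nN_X)$, every root state of probability at least $\gamma/L$ is seen at least $m$ times and has its mean estimated within $\gamma$. The other states have total probability at most $\gamma$. Hence

$$\mathbb E|\hat\mu_x(C)-\mu_x(C)|\le6(n-1)\gamma+2\gamma\le\epsilon/N_X .$$

There are $nN_X$ sampling steps, so the total failure probability is at most $\delta$. The regret at a context $\mathbf c$ is at most $\sum_x|\hat\mu_x(\mathbf c)-\mu_x(\mathbf c)|$, which proves (2). The number of rounds and the running time are polynomial in $n$, $N_X$, $L$, $m$ and $1/\gamma$, which gives the stated bounds.

### A.3 BOUNDING THE NUMBER OF STATES

We use the packing theorem of Haussler (1995). Suppose that a family of sets has VC dimension at most $r$, and that under some probability measure all its pairwise symmetric differences have measure greater than $\eta$. Then it has at most $e(r+1)(2e/\eta)^r$ members.

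For an assignment $a$ to $C_A$, let

$$E_a=\{(b,\tau):\ \tau\in[0,1],\ \mu(a,b)>\tau\}.$$

By (1), $(b,\tau)\in E_a$ if and only if

$$\sum_{z:\,\mathbb P(z)>0}\mathbb P(C_A=a\mid z)\,\Big[\mathbb P(z,C_{\bar A}=b,Y=1)-\tau\,\mathbb P(z,C_{\bar A}=b)\Big]>0 .$$

The equivalence also holds when $(a,b)$ has probability zero, because both conditions are then false. The brackets are at most $r$ functions of $(b,\tau)$ that do not depend on $a$. So the $E_a$ are positivity sets of functions in a vector space of dimension at most $r$, and their VC dimension is at most $r$.

Give $b$ the law of $\mathsf b$, and let $\tau$ be uniform and independent. Then $E_a\triangle E_{a'}$ has measure $D(a,a')$. Haussler's theorem and (3) yield $|R_v|\le L$.

### A.4 BOUNDING THE ERROR OF A MERGE

Define

$$g(a,b)=|\mu(a,b)-\mu(\pi_v(a),b)|,\qquad p_z=\mathbb P(Z=z),\qquad g_z=\mathbb E[g(\mathsf a,\mathsf b)\mid Z=z].$$

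Let $(\mathsf b',Z')$ be an independent copy of $(\mathsf b,Z)$. By (1), $\mathsf a$ and $\mathsf b$ are independent given $Z$. Restricting to the event $Z=Z'$ and using (3), we obtain

$$\sum_zp_z^2g_z\le\mathbb E\,g(\mathsf a,\mathsf b')=\mathbb E\,D(\mathsf a,\pi_v(\mathsf a))\le3\eta .$$

Since $0\le g_z\le1$, the Cauchy–Schwarz inequality gives

$$\big(\mathbb E|G_t-G_{t-1}|\big)^2=\Big(\sum_zp_zg_z\Big)^2\le r\sum_zp_z^2g_z^2\le3r\eta=9\gamma^2 .$$

This proves (4), and hence Theorem 3.2. $\square$

## B APPENDIX: PROOF OF THEOREM 3.3

A *signed $p$-mixture* is a measure $\Delta=\sum_{h=1}^p\alpha_hP_h$, where the $P_h$ are probability laws and $\sum_h|\alpha_h|\le1$. Its marginal on the empty set is the scalar $\sum_h\alpha_h$.

### B.1 A FEW BLOCKS DETECT A SIGNED MIXTURE

**Lemma B.1.** *Let $\Delta$ be a signed $p$-mixture of product laws $P_h=\bigotimes_iP_{h,i}$ on at most $n$ blocks, with arbitrary finite alphabets. If $\|\Delta\|\ge\zeta>0$, then some set $I$ of at most $p-1$ blocks satisfies*

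$$\|\Delta_I\|\ge\Big(\frac{\zeta}{10pn}\Big)^{2^{p-1}}.$$

*Proof.* Note that $\zeta\le1$. We use induction on $p$. If $|\sum_h\alpha_h|\ge\zeta/2$, take $I=\varnothing$. This covers $p=1$.

Otherwise, the identity

$$\Delta=\Big(\sum_h\alpha_h\Big)P_1+\sum_h\alpha_h(P_h-P_1)$$

shows that some component, say $P_2$, has $\|P_2-P_1\|\ge\zeta/2$. Distance between product laws is subadditive, so some block $i$ has

$$\lambda:=\|P_{1,i}-P_{2,i}\|\ge\zeta/(2n).$$

For a function $g$ on block $i$, write $\mathbb E_hg$ for its mean under $P_{h,i}$, and define

$$\Delta[g]=\sum_a g(a)\,\Delta(a,\cdot)=\sum_h\alpha_h(\mathbb E_hg)\bigotimes_{j\ne i}P_{h,j}.$$

*Finding a test function.* The measures $\Delta(a,\cdot)$ span a normed space of dimension at most $p$. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals $f_j$ have norm one. Thus

$$\zeta\le\sum_a\|\Delta(a,\cdot)\|\le\sum_j\sum_a|f_j(\Delta(a,\cdot))| .$$

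Choose $j$ whose inner sum is at least $\zeta/p$, and put $g(a)=\operatorname{sign}f_j(\Delta(a,\cdot))$. Then $|g|\le1$ and $\|\Delta[g]\|\ge f_j(\Delta[g])\ge\zeta/p$.

*Removing a component.* Let $\omega=\operatorname{sign}(P_{1,i}-P_{2,i})$ and $\chi=(\omega-\mathbb E_2\omega)/\lambda$. Then $\mathbb E_1\chi=1$, $\mathbb E_2\chi=0$ and $|\chi|\le4n/\zeta$. Write $g=g_1+g_2$ with $g_2=(\mathbb E_1g)\chi$. We have

$$\mathbb E_1g_1=\mathbb E_2g_2=0,\qquad |g_1|,|g_2|\le5n/\zeta .$$

For some $l\in\{1,2\}$, $\|\Delta[g_l]\|\ge\zeta/(2p)$. Put $\tilde g=\zeta g_l/(5n)$, so that $|\tilde g|\le1$. Component $l$ vanishes from $\Delta[\tilde g]$. This measure is therefore a signed $(p-1)$-mixture of product laws, with norm at least $\zeta^2/(10pn)$.

The induction hypothesis gives a set $I'$ of at most $p-2$ other blocks such that

$$\|\Delta_{I'\cup\{i\}}\|\ge\|\Delta[\tilde g]_{I'}\|\ge\Big(\frac{\zeta^2}{(10pn)^2}\Big)^{2^{p-2}}=\Big(\frac{\zeta}{10pn}\Big)^{2^{p-1}}.\qquad\square$$

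### B.2 A FEW VARIABLES SUFFICE AT BOUNDED TREEDEPTH

Let $B$ be a set of vertices of $\Gamma$. Call a law on $B$ *factorized* if it is proportional to $\prod_{V\in B}\psi_V$, where $\psi_V\ge0$ depends only on $F_V\cap B$. We use two facts.

- Each set $F_V\cap B$ with $V\in B$ lies in one component of $\Gamma[B]$. A factorized law is therefore a product of factorized laws on the components.
- Conditioning on the values of some variables preserves factorization, since the indicator of each value can be absorbed into that variable's factor.

**Lemma B.2.** *For all $k,p,d$ there are constants $q$ and $\kappa\ge1$ with the following property. Suppose that $\Gamma[B]$ has treedepth at most $k$, and let $\Delta$ be a signed $p$-mixture of factorized laws on $B$. Let $O\subseteq B$ satisfy $|O|\le n$ and $\|\Delta_O\|\ge\zeta>0$. Then some $W\subseteq O$ with $|W|\le q$ satisfies $\|\Delta_W\|\ge(\zeta/2n)^\kappa$.*

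*Proof.* We use induction on $k$, simultaneously for all $p$. If $k=0$, then $O$ is empty and we take $W=O$.

For $k\ge1$, the components of $\Gamma[B]$ divide $O$ into at most $n$ nonempty blocks, which are independent under every $P_h$. Lemma B.1 gives a union $B'$ of at most $p-1$ components with

$$\|\Delta_{O\cap B'}\|\ge\zeta_1:=(\zeta/10pn)^{2^{p-1}}.$$

The marginal of each $P_h$ on $B'$ is factorized. From each component in $B'$, choose a vertex whose deletion lowers its treedepth. Let $T$ be the set of chosen vertices, and put $B''=B'\setminus T$. Then $\Gamma[B'']$ has treedepth at most $k-1$.

The tuple $F=\bigcup_{V\in T}(F_V\cap B')$ contains $T$ and takes at most $d^{p-1}$ values. For a value $f$ with $P_h(F=f)>0$, let $P_{h,f}$ be the conditional law on $B''$. This law is factorized. Indeed, the factors indexed by $T$ become constants, the values of $T$ can be substituted into the other factors, and the remaining conditions can be absorbed as indicators.

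For each value $o$ of $O\cap T$, define

$$\Delta^o=\sum_h\ \sum_{f\text{ extending }o}\alpha_hP_h(F=f)\,P_{h,f}.$$

This is a signed $pd^{p-1}$-mixture of factorized laws on $B''$. For every $W''\subseteq B''$,

$$\|\Delta_{(O\cap T)\cup W''}\|=\sum_o\|\Delta^o_{W''}\|. \tag{5}$$

Taking $W''=O\cap B''$ shows that some $o$ has $\|\Delta^o_{O\cap B''}\|\ge\zeta_2:=\zeta_1/d^{p-1}$.

Apply the induction hypothesis to $\Delta^o$, and call its constants $q',\kappa'$. We obtain $W''\subseteq O\cap B''$ with $|W''|\le q'$ and $\|\Delta^o_{W''}\|\ge(\zeta_2/2n)^{\kappa'}$. Set $W=(O\cap T)\cup W''$. Then $|W|\le p-1+q'$, and (5) gives $\|\Delta_W\|\ge(\zeta_2/2n)^{\kappa'}$.

Finally, $\zeta/2n\le1/(2n)\le1/2$. Hence $\zeta_2/2n\ge(\zeta/2n)^{\kappa_0}$ for a constant $\kappa_0$ depending only on $p$ and $d$. Take $\kappa=\kappa_0\kappa'$. $\square$

### B.3 PUTTING THEM TOGETHER

By Section A.2, it remains to prove (4) in standard mode. Write $\lambda_a(z)=\mathbb P(Z=z\mid\mathsf a=a)$. By (1),

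$$Q_a=\sum_z\lambda_a(z)\,\mathbb P(C_{\bar A},Y\mid Z=z). \tag{6}$$

*Number of states.* Equation (6) gives $D(a,a')\le\|\lambda_a-\lambda_{a'}\|$. By (3), the kept candidates therefore give $\eta$-separated points in the $\ell_1$ unit ball of $\mathbb R^r$. A volume comparison bounds their number by $(3/\eta)^r$. Including the extra state, $|R_v|\le L$.

*Merged candidates have close laws.* Each law $\mathbb P(\cdot\mid Z=z)$ on the vertices of $\Gamma$ is factorized. By (6), $(Q_a-Q_{a'})/2$ is the marginal of a signed $r$-mixture of these laws on $O=C_{\bar A}\cup\{Y\}$, and $|O|\le n$. If $\|Q_a-Q_{a'}\|\ge\gamma$, Lemma B.2 gives

$$D(a,a')\ge2(\gamma/4n)^\kappa=4\eta .$$

Thus (3) implies $\|Q_a-Q_{\pi_v(a)}\|<\gamma$ for every scanned $a$. Any two scanned candidates with the same representative have laws within $2\gamma$ of each other.

*Error of the merge.* Fix a scanned candidate $a$. Let $P$ be the law of $(\mathsf b,Y)$ given $\mathsf a=a$, and let $\bar P$ be its law given $\pi_v(\mathsf a)=\pi_v(a)$. Since $\mathsf b$ is a function of $C_{\bar A}$, averaging over the merged candidates gives $\|P-\bar P\|\le2\gamma$.

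Put $\bar y(b)=\bar P(Y=1\mid b)$. Then

$$\begin{aligned}
\mathbb E\big[|G_{t-1}-G_t|\ \big|\ \mathsf a=a\big]
&=\sum_b\big|(1-\bar y(b))P(b,1)-\bar y(b)P(b,0)\big|\\
&=\sum_b\big|(1-\bar y(b))(P-\bar P)(b,1)-\bar y(b)(P-\bar P)(b,0)\big|\\
&\le\|P-\bar P\|\le2\gamma .
\end{aligned}$$

The second equality uses $(1-\bar y(b))\bar P(b,1)=\bar y(b)\bar P(b,0)$. Rare candidates contribute at most a further $\gamma$. This proves (4), and hence Theorem 3.3. $\square$

### B.4 PROOF OF COROLLARY 3.4

Order the observed variables as $C_1,\dots,C_n$. For each $i\ge2$ and each value $c$, add the variable $Y=\mathbf 1\{C_i=c\}$ and treat $C_1,\dots,C_{i-1}$ as the main contexts. This model has treedepth at most $k+1$ and CPDs with at most $2d$ entries. Theorem 3.3, with one action and failure probability $\delta/(nd)$, estimates $\mathbb P(C_i=c\mid C_{<i})$ with mean absolute error at most $\epsilon/(nd)$. For $i=1$, use empirical frequencies.

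Normalize the estimates over $c$, using the uniform law if all are zero. This at most doubles their $\ell_1$ error. Their product $\hat{\mathbb P}$ can be evaluated and sampled sequentially. Replacing one conditional law at a time gives

$$\|\mathbb P-\hat{\mathbb P}\|\le\sum_i\mathbb E\,\big\|\mathbb P(C_i\mid C_{<i})-\hat{\mathbb P}(C_i\mid C_{<i})\big\|\le2\epsilon .\qquad\square$$

## C APPENDIX: PROOFS OF THE LOWER BOUNDS

### C.1 PROOF OF THEOREM 4.1

For $\theta\in\mathbb F_2^n$, let $\mathcal M_\theta$ have uniform contexts and hidden variables

$$U_1=\theta_1C_1,\qquad U_i=U_{i-1}+\theta_iC_i .$$

Its reward is $Y=\mathbf 1\{X=U_n+\xi\}$, where $\xi\sim\mathrm{Bernoulli}(1/4)$ is part of the CPD of $Y$. We include every edge $C_i\to U_i$, so the graph does not depend on $\theta$. Its core is a path.

A policy with regret at most $1/16$ differs from $\langle\theta,\cdot\rangle$ on at most $1/8$ of the contexts. Flipping bit $i$ of a uniform context then changes its output by $\theta_i$ with probability at least $3/4$. Majority votes therefore recover $\theta$ in polynomial time.

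Suppose that an efficient learner exists, and that we are given LPN samples with secret $s\in\mathbb F_2^\ell$. Set $n=\lceil(2\ell)^{1/\beta}\rceil$. Draw $\Lambda\in\mathbb F_2^{\ell\times n}$ and $\rho\in\mathbb F_2^n$ uniformly. We simulate $\mathcal M_\theta$ for $\theta=\Lambda^{\mathsf T}s+\rho$.

Every permitted round leaves a set $J$ of at least $2\ell$ coordinates unspecified. If the columns of $\Lambda$ indexed by $J$ have rank less than $\ell$, stop. Otherwise take a fresh LPN sample $(a,y)$, and draw $\mathbf c$ uniformly among the contexts that have the specified values and satisfy $\Lambda\mathbf c=a$.

These solution sets have the same size for every $a$, so $\mathbf c$ is uniform on the requested subpopulation. Moreover,

$$y+\langle\rho,\mathbf c\rangle=\langle\theta,\mathbf c\rangle+\xi,$$

with $\xi$ independent of $\mathbf c$. Answering action $x$ with $\mathbf 1\{x=y+\langle\rho,\mathbf c\rangle\}$ thus simulates the round exactly.

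Couple the simulation with a real run on $\mathcal M_\theta$ until it stops. Because $\rho$ is uniform, $\theta$ is independent of $\Lambda$. Hence so are the sets $J$ requested in the real run. For each such set, the rank is deficient with probability at most $2^{\ell-|J|}\le2^{-\ell}$. The probability of ever stopping is therefore negligible.

With constant probability we recover $\theta$. Solving $\Lambda^{\mathsf T}s=\theta+\rho$ then gives $s$, since $\Lambda$ has rank $\ell$ except with negligible probability. This contradicts (LPN). $\square$

### C.2 PROOF OF THEOREM 4.2

Assumption (LPN) implies the existence of one-way functions (Blum et al., 1993), and hence of pseudorandom functions (Håstad et al., 1999; Goldreich et al., 1986). That is, there is a polynomial-time computable family $f_s:\{0,1\}^n\to\{0,1\}$ that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage when the key $s$ is uniform.

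Take a polynomial-size circuit for $(s,\mathbf c)\mapsto f_s(\mathbf c)$. Lay it out as a sequence of operations on a row of wires. Each operation duplicates a wire, discards a wire, applies a gate to one wire or two adjacent wires, or swaps adjacent wires. Replace each swap by the standard crossover

$$(a,b)\to(a,a,b,b)\to(a,t,b)\to(a,t,t,b)\to(a+t,\,t+b)=(b,a),\qquad t=a+b .$$

The resulting circuit is planar, has polynomial size, and has maximum degree three.

Make its gates hidden variables, and make the key bits hidden roots with deterministic CPDs. Let each uniform context $C_i$ feed one input wire. Set $Y=\mathbf 1\{X=\text{output}\}$. The core is planar, the graph does not depend on $s$, and every CPD has at most eight entries.

All three kinds of round can be simulated with one query to $f_s$. Given an oracle $f$, run the supposed learner for at most its stated time bound. Accept if its policy agrees with $f$ on a fresh uniform context. For $f=f_s$, the acceptance probability is at least $(15/16)^2>7/8$. For a random function, it is at most $1/2+\mathrm{poly}(n)2^{-n}$. This contradicts pseudorandomness. $\square$

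### C.3 PROOF OF COROLLARY 4.4

Given the tree, Merge_CCB runs in time polynomial in $n$, $N_X$ and $1/\epsilon$. The tree has only $n$ leaves and can be built into the circuit. This proves both positive statements.

A subgraph-closed family of unbounded treedepth contains every path, so the reduction of Section C.1 applies.

Suppose that the treewidth is unbounded. Each core from Section C.2 is a minor of a member of $\mathcal H$. A minor of maximum degree three is also a topological minor, so $\mathcal H$ contains a subdivision of that core. Let the subdividing vertices be hidden variables that copy their parent. This changes neither $n$ nor the law of anything the agent observes. The reduction of Section C.2 then gives a polynomial-size distinguisher, contradicting (LPN) against circuits. $\square$
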